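\documentclass[11pt]{article}
\usepackage{times,amsmath,amsfonts,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}

\def\CSt{C_\alpha^{\rm St}}
\def\Cov{\mathrm{Cov}}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\XX{\mathcal{X}}

\begin{document}

\title{Sterne's Confidence Sets for Binomial and Poisson Parameters\\
and Odds Ratios Have at Most One Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
Sterne's (1954) exact confidence sets need not be intervals. We prove that for a binomial parameter, a Poisson mean and the odds ratio of a two-by-two table they consist of at most two intervals, for all sample sizes, observations and levels. The number two is best possible. The main step strengthens a theorem of D\"umbgen (2021) on the p-value function in log-concave exponential families. It requires two conditions on the weights, neither of which can be omitted. Under log-concavity alone there may be arbitrarily many gaps, but the p-value within a gap always exceeds half the test level, and this constant is sharp as well.

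\paragraph{AMS subject classification:} 62F25, 60E15.

\paragraph{Key words:}
Connected components, Fisher--Irwin test, log-concavity, noncentral hypergeometric distribution, p-value function, test inversion.

\section{Introduction}

Sterne (1954) proposed to invert the test which ranks the possible observations by their null probabilities. For two-by-two tables this is the Fisher--Irwin version of Fisher's two-sided exact test; see Baptista and Pike (1977). It has long been known that the resulting confidence sets may have gaps; see Crow (1956), Vos and Hudson (2008) and Thulin and Zwanzig (2017). The usual remedy is to report the convex hull, as in Reiczigel (2003), Fay (2010) and Klaschka and Reiczigel (2021). The reported interval then contains parameters which the test rejects.

The closest earlier result is Theorem~1 of D\"umbgen (2021). For log-concave weights it says that the values of the p-value function at its jump points decrease on either side of its maximum, and that the function is quasi-convex between jumps. This yields the convex hull, but it leaves room for a gap between any two consecutive jumps. We are not aware of an earlier bound for the number of gaps which is independent of the sample size. Here we obtain the optimal bound for the three classical models by comparing the local minima of the p-value function with its subsequent peaks.

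Section~\ref{Setting} introduces the models, and Section~\ref{Known} recalls Sterne's method and D\"umbgen's theorem. Section~\ref{Results} contains the new results and explains how to compute the confidence set itself. The examples in Section~\ref{Examples} show that the results are sharp. The main proofs are collected in Section~\ref{Proofs}.

\section{The general setting}
\label{Setting}

We use the framework of D\"umbgen (2021). Positive weights $w_y$ are given on an integer interval $\XX$, with $w_y := 0$ elsewhere, and $Z(\eta) := \sum_y w_y e^{\eta y}$ is finite for all $\eta \in \R$. Under $\Pr_\eta$ the observation $X$ has probability weights $f_\eta(y) := w_y e^{\eta y}/Z(\eta)$. We always assume strict log-concavity:
\begin{equation}
\label{LC}
	r_y := w_{y-1}/w_y \ \ \text{is strictly increasing in} \ y \in \XX .
\end{equation}
Note that $r_y = 0$ if $y = \min(\XX)$. For some results about an observed value $x \in \XX$ we need two more conditions:
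\begin{align}
\label{C1}
	& r_y \ \ \text{is convex in} \ y \in \XX , \\
\label{C2}
	& (y - x) \log(r_{y+1}/r_y) \ \ \text{is non-decreasing in} \ y \ \text{for} \ x < y < \sup(\XX) .
\end{align}
By the \emph{classical models} we mean the following three.

\paragraph{Binomial distributions.}
Here $w_y = \binom{n}{y}$ and $r_y = y/(n+1-y)$, and $\eta$ is the logit of the success probability.

\paragraph{Poisson distributions.}
Here $w_y = 1/y!$ and $r_y = y$, and $e^\eta$ is the mean.

\paragraph{Odds ratios.}
Take two independent binomial counts with sample sizes $n_1, n_2$ and odds ratio $e^\eta$. The law of the first count, given that their sum is $s$, corresponds to
\[
	w_y = \frac{1}{y!\,(n_2-s+y)!\,(n_1-y)!\,(s-y)!} , \qquad
	r_y = \frac{y\,(n_2-s+y)}{(n_1+1-y)(s+1-y)} ,
\]
where $\max(0,s-n_2) \le y \le \min(n_1,s)$.

\medskip

All three models satisfy \eqref{C1}, because $r_y$ is a product of non-negative, increasing, convex functions. They also satisfy \eqref{C2} for every $x$. Indeed, $\log(r_{y+1}/r_y)$ is a sum of terms $\log(1 + 1/N_y)$, where either $N_y$ is decreasing in $y$, or $N_y = N_x + y - x$ with $N_x \ge 0$. The first case is clear. In the second case, $(y-x)\log(1+1/N_y)$ is the product of the non-decreasing functions $(y-x)/N_y$ and $N_y \log(1 + 1/N_y)$.

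\section{Sterne's confidence sets}
\label{Known}

For $x \in \XX$ and $\alpha \in (0,1)$, Sterne's p-value and confidence set are
\[
	\pi(x,\eta) := \Pr_\eta \bigl( f_\eta(X) \le f_\eta(x) \bigr)
	\quad\text{and}\quad
	\CSt(x) := \{ \eta \in \R : \pi(x,\eta) > \alpha \} .
\]
Admitting the degenerate parameters $\pm\infty$ would not change the number of components, so we leave them out. For $k \in \XX \setminus \{x\}$, the equation $f_\eta(k) = f_\eta(x)$ has the solution
\[
	\theta_{k,x} := \frac{\log w_x - \log w_k}{k - x} ,
\]
which is strictly increasing in $k$. We read $\theta_{x \pm 1,x}$ as $\pm\infty$ if $x \pm 1 \notin \XX$. For $k \in \XX$, define the \emph{cells} $I_{k,x} := (\theta_{k-1,x},\theta_{k,x}]$ if $k > x+1$, and $I_{k,x} := [\theta_{k,x},\theta_{k+1,x})$ if $k < x-1$. Theorem~1 of D\"umbgen (2021) provides the following facts under \eqref{LC}, together with their mirror images to the left of $\theta_{x-1,x}$.

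\begin{description}
\item[(F1)] $\pi(x,\eta) = 1$ on $[\theta_{x-1,x},\theta_{x+1,x}]$, and $\pi(x,\eta) = 1 - \Pr_\eta(x < X < k)$ on $I_{k,x}$ for $k > x+1$. If $x < \max(\XX) < \infty$, then $\pi(x,\eta)$ equals the decreasing function $\Pr_\eta(X \le x)$ for $\eta > \theta_{\max(\XX),x}$.
\item[(F2)] $\pi(x,\theta_{k,x})$ is strictly decreasing in $k > x$.
\item[(F3)] $\log(1 - \pi(x,\cdot))$ is strictly concave on each cell.
\end{description}

For $k > x$, the right-sided limit at $\theta_{k,x}$ is $\pi(x,\theta_{k,x}+) = \pi(x,\theta_{k,x}) - f_{\theta_{k,x}}(k)$. Hence the three facts imply that
\begin{equation}
\label{Peak}
	\pi(x,\eta) < \pi(x,\theta_{k,x}) \quad\text{for} \ k > x \ \text{and} \ \eta > \theta_{k,x} .
\end{equation}

\section{The shape of Sterne's confidence sets}
\label{Results}

\subsection{Analytical properties of $\pi(x,\cdot)$}

We state the general results for parameters to the right of $\theta_{x+1,x}$. Their counterparts on the left follow by applying them to the weights $w_{-y}$ and the observation $-x$.

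\begin{Theorem}
\label{Main}
Let $x, k \in \XX$ with $x < k$.

\noindent
\textbf{(a)} \ For $\theta_{x+1,x} \le \eta \le \theta_{k,x}$ we have $\pi(x,\eta) > \pi(x,\theta_{k,x}+)$.

\noindent
\textbf{(b)} \ For $\theta_{x+1,x} \le \eta < \eta'$ we have $\pi(x,\eta') < 2 \pi(x,\eta)$.

\noindent
\textbf{(c)} \ If \eqref{C1} and \eqref{C2} hold and $k+1 \in \XX$, then
\[
	\pi(x,\eta) > \pi(x,\theta_{k+1,x})
	\quad\text{for all} \ \eta \in [\theta_{x+1,x},\theta_{k,x}] .
\]
\end{Theorem}

Fact (F2) gives the inequality in part~(c) at the jump points only. Together with \eqref{Peak}, part~(c) says that the p-value decreases between any two parameters which are separated by a whole cell. Parts (a) and (b) need nothing beyond \eqref{LC}, and part~(b) and its mirror image yield
\[
	\CSt(x) \ \subset \ \mathrm{conv}\bigl(\CSt(x)\bigr) \ \subset \ C_{\alpha/2}^{\rm St}(x) .
\]

\begin{Corollary}
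\label{OneGap}
Let $x < \sup(\XX)$, and assume \eqref{C1} and \eqref{C2}. There is a largest $k = k_\alpha(x) \in \XX$ with $k > x$ and $\pi(x,\theta_{k,x}) > \alpha$. Put
\[
	\Gamma := \{ \eta \in I_{k,x} : \pi(x,\eta) \le \alpha \}
\]
if $k > x+1$, and $\Gamma := \emptyset$ otherwise. Then both $\Gamma$ and $(\CSt(x) \cup \Gamma) \cap [\theta_{x+1,x},\infty)$ are intervals. If $\Gamma \ne \emptyset$, then $\max \CSt(x) = \theta_{k,x}$.
\end{Corollary}

This leaves the possibility of one gap on each side. In the classical models one of the two is always absent.

\begin{Theorem}
\label{Two}
In each classical model and for every $x \in \XX$, the function $\pi(x,\cdot)$ is monotone on at least one side of $[\theta_{x-1,x},\theta_{x+1,x}]$. For every $\alpha \in (0,1)$, the set $\CSt(x)$ is a union of at most two intervals. If there is a gap, it lies within a single cell.
\end{Theorem}

For the Poisson model, monotonicity on the left side was already shown by D\"umbgen (2021, Section~5).

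\subsection{Computation of $\CSt(x)$}

D\"umbgen's algorithm has two stages. It finds $k = k_\alpha(x)$ by binary search (with ``$\ge \alpha$'' where we use ``$> \alpha$''), and then it finds $\sup \CSt(x)$. Under \eqref{C1} and \eqref{C2}, Corollary~\ref{OneGap} shows that one more stage, confined to a single cell, yields the whole right part of $\CSt(x)$.

\paragraph{Third stage.}
If $k = x+1$ or $\pi(x,\theta_{k,x}+) \ge \alpha$, there is no gap on the right; the latter case uses Theorem~\ref{Main}~(a). Otherwise maximize the concave function $\psi(\eta) := \log \Pr_\eta(x < X < k)$ over $[\theta_{k-1,x},\theta_{k,x}]$ by bisection on the sign of
\[
	\psi'(\eta) = \Ex_\eta(X \mid x < X < k) - \Ex_\eta X .
\]
If the maximum is less than $\log(1-\alpha)$, then $\Gamma = \emptyset$. If not, at most two more bisections give the endpoints of $\Gamma = \{\eta \in I_{k,x} : \psi(\eta) \ge \log(1-\alpha)\}$.

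\section{Examples}
\label{Examples}

\paragraph{One gap does occur.}
Consider any model with $x := \min(\XX) > -\infty$ and $x + 3 \in \XX$. On $I_{x+2,x}$ we have $\pi(x,\eta) = 1 - f_\eta(x+1)$, with derivative $f_\eta(x+1)(\Ex_\eta X - x - 1)$. At $\eta = \theta_{x+2,x}$ this is positive, because $f_\eta(x) = f_\eta(x+2)$. Hence $\CSt(x)$ is disconnected for $\alpha$ slightly below $\pi(x,\theta_{x+2,x})$, and Theorem~\ref{Two} is sharp in all three models.

Gaps also occur at customary levels. For the proportions $7/262$ and $30/494$, Fay and Hunsberger (2021, Section~2.4) report the 95\%-confidence set $(0.177,0.993) \cup (1.006,1.014)$ for the odds ratio. By Theorem~\ref{Two}, no table produces a third component.

\paragraph{Many gaps, and the factor $2$.}
Fix $h > 1$. For a large integer $m$, let $w_0 := e^{-(h-1)m}$ and $w_y := 1/(y-1)!$ for $y \ge 1$. The sequence $(r_y)_{y \ge 0} = (0, w_0, 1, 2, 3, \ldots)$ satisfies \eqref{LC} and \eqref{C1}. Write $\theta_k := \theta_{k,0}$ and $\lambda_k := e^{\theta_k} = (w_0 (k-1)!)^{1/k}$, and let $m \to \infty$ with $i = k - m \ge 0$ fixed.

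Stirling's formula gives $\lambda_k/k \to e^{-h}$. Since $(k+1) \log(\lambda_{k+1}/\lambda_k) = \log(k/\lambda_k)$, we get $\lambda_{k+1} - \lambda_k \to h e^{-h}$. Moreover, $Z(\theta_k) = w_0 + \lambda_k e^{\lambda_k}$, and $\Pr_{\theta_k}(X \ge k)/f_{\theta_k}(0) \to 1/(1 - e^{-h})$ by dominated convergence. Consequently,
\[
	\frac{\pi(0,\theta_{m+i})}{\pi(0,\theta_m+)} \ \to \ (2 - e^{-h}) \exp(- i h e^{-h}) .
\]
For any $i \ge 1$, the limit tends to $2$ as $h \to \infty$. So the constant in Theorem~\ref{Main}~(b) is optimal. For large $h$ and $m$ we may also choose $\alpha$ strictly between denominator and numerator. By (F2) and Theorem~\ref{Main}~(a), we then have $\pi(0,\theta_k) > \alpha > \pi(0,\theta_k+)$ for $m \le k \le m+i$. Thus $\CSt(0)$ has at least $i$ gaps, and \eqref{C2} cannot be omitted in Corollary~\ref{OneGap}.

\paragraph{Two gaps on one side without convexity.}
The weights $w_y = (y!)^{-1/4}$, $y \ge 0$, satisfy \eqref{LC} and \eqref{C2}. With $\theta_k := \theta_{k,0}$ and $\mu_k := (k!)^{1/k} \sim k/e$ we have $f_{\theta_k}(y)/f_{\theta_k}(y-1) = (\mu_k/y)^{1/4}$. Comparison with geometric series shows that, as $k \to \infty$,
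\[
	\Pr_{\theta_k}(X \ge k)/f_{\theta_k}(0) \to 1/(1 - e^{-1/4})
	\quad\text{and}\quad
	\Ex_{\theta_k} X \le (1 + o(1)) k/e .
\]
Since $k(\theta_{k+2} - \theta_k) \to 1/2$ and $(\log Z)'(\eta) = \Ex_\eta X$ is increasing, we obtain
\[
	\liminf_{k \to \infty} \frac{\pi(0,\theta_{k+2})}{\pi(0,\theta_k+)}
	\ \ge \ (2 - e^{-1/4}) \, e^{-1/(2e)} \ > \ 1.01 .
\]
As before, this yields two gaps on the right. So \eqref{C1} cannot be omitted either.

\section{Proofs}
\label{Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{Main}]
The assertions are trivial for $\eta = \theta_{x+1,x}$, and so is part~(b) for $\eta > \theta_{\max(\XX),x}$. It then suffices to treat $\eta \in I_{k,x}$ with $k \ge x+2$. For part~(c), earlier cells are covered by (F2). For part~(a), letting $\eta \downarrow \theta_{k-1,x}$ shows that $\pi(x,\theta_{k,x}+)$ is non-increasing in $k$, which covers earlier cells too.

Our assumptions are invariant under shifts of $\XX$ and under multiplication of the weights by a log-affine function, which only translates the parameter. So let $x = 0$ and $w_0 = w_k = 1$. We write $\pi(\eta) := \pi(0,\eta)$ and
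\[
	\theta_m := \theta_{m,0} = \frac{1}{m} \sum_{i=1}^m \log r_i .
\]
Then $\theta_k = 0$, $r_1 < 1$, $a := \log r_k > 0$ and $\theta_{k-1} = -a/(k-1)$. For $\eta \in I_{k,0}$,
\[
	\frac{\pi(\eta)}{1 - \pi(\eta)} = \frac{T(\eta) + R(\eta)}{M(\eta)} ,
\]
where $T(\eta)$, $M(\eta)$ and $R(\eta)$ are the sums of $w_y e^{\eta y}$ over $y \le 0$, $0 < y < k$ and $y \ge k$, respectively. The function $T$ is non-increasing on $\R$, and $T \ge 1$.

\medskip\noindent
\emph{Part (a).} The odds of $\pi(0+)$ are $(T(0) - 1 + R(0))/(M(0) + 1)$. Since $T(\eta) - 1 \ge T(0) - 1 \ge 0$ and $M(\eta) \le M(0)$, it is enough to show that
\begin{equation}
\label{GoalA}
	\frac{1 + R(\eta)}{R(0)} > \frac{M(\eta)}{M(0) + 1} .
\end{equation}
As in D\"umbgen's proof of (F2), we compare with geometric weights. Let $q := e^{-a}$ and $t := e^\eta \le 1$, so that $t^{k-1} > q$. The ratio $w_y/q^y$ is non-increasing for $y \ge k$ and non-decreasing for $1 \le y \le k$. Monotone likelihood ratios imply stochastic ordering, so
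\[
	\frac{1 + R(\eta)}{R(0)}
	\ge (1 - q) + t^k \frac{1-q}{1 - qt} > \frac{1-q}{1-qt}
\]
and
\[
	\frac{M(\eta)}{M(0)+1}
	= \Ex_0 \bigl( t^X 1_{[X < k]} \bigm| 1 \le X \le k \bigr)
	\le \frac{1-q}{1-qt} \cdot \frac{t (1 - (qt)^{k-1})}{1 - q^k}
	< \frac{1-q}{1-qt} .
\]
This proves \eqref{GoalA}.

\medskip\noindent
\emph{Part (b).} By (F3) and \eqref{Peak}, $\pi(\eta') \le \max\{\pi(\eta),\pi(0)\}$. As $f_0(k) = f_0(0) \le \pi(0+)$, part~(a) gives $\pi(0) \le 2\pi(0+) < 2\pi(\eta)$.

\medskip\noindent
\emph{Part (c).} Let $b := \log r_{k+1} > a$, so that $\theta_{k+1} = b/(k+1)$. We compare $b$ with $b_0 := \log(7/2) = 1.25276\ldots$ The first case uses only \eqref{C1}, and the second only \eqref{C2}.

\smallskip\noindent
\emph{Case 1: $b \le b_0$.} We show that the continuous increase of $\pi$ on $[\eta,\theta_{k+1}]$ is smaller than its downward jump at $0$, which equals $1/Z(0)$.

Let $\mu := \Ex_0 X$. If $\mu \le 1$, then $\Ex_\zeta X \le 1$ for $\zeta \le 0$. Hence $f_\zeta(y)$ is non-decreasing in $\zeta \le 0$ for each $y \ge 1$, and $\pi(\eta) \ge \pi(0) > \pi(\theta_{k+1})$. So let $\mu > 1$. Lemma~\ref{Derivative} below, with $m = k$ and $\zeta = 0$, shows that $\mu \le \Ex_0(X \mid 1 \le X \le k) \le k$.

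Now apply Lemma~\ref{Derivative} with $m = k-1$ on $I_{k,0}$ and with $m = k$ on $I_{k+1,0}$. On these cells its upper bound is non-negative. Using $r_1 < 1$ and Jensen's inequality $Z(\zeta) \ge Z(0) e^{\mu\zeta}$, we get
\[
	Z(0) \bigl( \pi(\theta_{k+1}) - \pi(\eta) \bigr) \le U_1(\mu) + U_2(\mu) - 1 ,
\]
where
\begin{align*}
	U_1(\mu) &:= \frac{k-1}{e^a - 1} \int_{-a/(k-1)}^0 e^{(1-\mu)\zeta} \bigl( e^{a + (k-1)\zeta} - 1 \bigr) \, d\zeta , \\
	U_2(\mu) &:= \frac{k}{e^b - 1} \int_0^{b/(k+1)} e^{(1-\mu)\zeta} \bigl( e^{k\zeta} - 1 \bigr) \, d\zeta .
\end{align*}
Both functions are convex in $\mu$, so we need to verify $U_1 + U_2 < 1$ only for $\mu = 1$ and $\mu = k$. Since $z/(e^z - 1)$ is decreasing in $z$,
\[
	U_1(1) + U_2(1) \le 2 - \frac{a}{e^a - 1} - \frac{b}{e^b - 1} \le 2 - \frac{4 b_0}{5} < 1 .
\]
Next,
\[
	U_1(k) = \frac{a}{1 - e^{-a}} - 1 \le \frac{7 b_0}{5} - 1 < 0.76
\]
and
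\[
	U_2(k) = \frac{k}{e^b - 1} \int_0^{b/(k+1)} e^\zeta (1 - e^{-k\zeta}) \, d\zeta
	\le \frac{k \, e^{b_0/(k+1)}}{k+1} \cdot \frac{b - 1 + e^{-b}}{e^b - 1} .
\]
The first factor is at most $\max_{z > 0} z e^{b_0(1-z)} = e^{b_0 - 1}/b_0 < 1.03$. The second factor is at most $2/9$. Indeed, $\chi(z) := 2(z-1)/9 + 1 - 1/z - \log z$ satisfies
\[
	\chi(1) = 0, \qquad \chi'(z) = \frac{(2z-3)(z-3)}{9z^2}, \qquad \chi(3) = \frac{10}{9} - \log 3 > 0 ,
\]
whence $\chi(e^b) \ge 0$. Thus $U_1(k) + U_2(k) < 0.76 + 0.23 < 1$.

\smallskip\noindent
\emph{Case 2: $b > b_0$.} The odds of $\pi(\theta_{k+1})$ are $(T_* + R_*)/M_*$, where $T_*$, $M_*$ and $R_*$ are the sums of $w_y e^{\theta_{k+1} y}$ over $y \le 0$, $1 \le y \le k$ and $y > k$. By \eqref{C2}, the numbers
\[
	h_m := \log r_{m+1} - \theta_m = \frac{1}{m} \sum_{y=1}^m y \log(r_{y+1}/r_y) ,
	\quad 1 \le m < \sup(\XX) ,
\]
are non-decreasing, and $h_k = b$. The first term of $R_*$ is $1$. Any further term is at most $e^{-h_{k+1}} < 2/7$ times its predecessor. Hence $R_* \le 7/5$. With $u := -k\eta \ge 0$ and $T(\eta) \ge T_* \ge 1$ we obtain
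\[
	\frac{T(\eta) + R(\eta)}{T_* + R_*} \ge \frac{T_* + e^{-u}}{T_* + 7/5} \ge \frac{5}{12} (1 + e^{-u}) .
\]
Conditional means are non-decreasing in the parameter, and $\eta > \theta_{k-1}$. So Jensen's inequality and Lemma~\ref{Mean} below, with $m = k-1$ and $m = k$, yield
\begin{align*}
	M(0)/M(\eta) &= \Ex_\eta \bigl( e^{-\eta X} \bigm| 1 \le X \le k-1 \bigr) \ge e^{u/4} , \\
	M_*/(M(0)+1) &= \Ex_0 \bigl( e^{\theta_{k+1} X} \bigm| 1 \le X \le k \bigr) \ge e^{b/4} .
\end{align*}
Finally, $e^{u/4} + e^{-3u/4} \ge 4 \cdot 27^{-1/4}$ by the inequality of arithmetic and geometric means. The odds of $\pi(\eta)$, divided by those of $\pi(\theta_{k+1})$, are therefore at least
\[
	\frac{5}{12} \cdot \frac{4}{27^{1/4}} \cdot \Bigl( \frac{7}{2} \Bigr)^{1/4}
	= \Bigl( \frac{4375}{4374} \Bigr)^{1/4} > 1 . \qedhere
\]
\end{proof}

\begin{Lemma}
\label{Derivative}
Assume \eqref{C1}. Let $m \ge 1$ with $0, m+1 \in \XX$, and let $J := \{1,\ldots,m\}$. Then for all $\zeta \in \R$,
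\[
	\frac{d}{d\zeta} \Pr_\zeta(X \notin J)
	= \Pr_\zeta(X \in J) \bigl( \Ex_\zeta X - \Ex_\zeta(X \mid X \in J) \bigr)
	\le \frac{m e^\zeta (f_\zeta(m) - f_\zeta(0))}{r_{m+1} - r_1} .
\]
\end{Lemma}

\begin{Lemma}
\label{Mean}
Assume \eqref{C2} with $x = 0 \in \XX$. Then for $1 \le m \in \XX$,
\[
	\Ex_{\theta_{m,0}}(X \mid 1 \le X \le m) \ge (m+1)/4 .
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Derivative}]
The first two expressions both equal $-\Cov_\zeta(X,1_J(X))$. Let $\ell$ be the affine function with $\ell(1) = r_1$ and $\ell(m+1) = r_{m+1}$. Its slope is $\sigma := (r_{m+1} - r_1)/m > 0$. By \eqref{C1}, $r_y - \ell(y)$ is non-positive on $J$ and non-negative on $\XX \setminus J$. Thus $\Cov_\zeta(r_X - \ell(X), 1_J(X)) \le 0$, that is,
\[
	- \sigma \, \Cov_\zeta(X,1_J(X)) \le \sum_{y \in J} (\Ex_\zeta r_X - r_y) f_\zeta(y) .
\]
Now $r_y f_\zeta(y) = e^\zeta f_\zeta(y-1)$, and in particular $\Ex_\zeta r_X \le e^\zeta$. So the sum is at most $e^\zeta \sum_{y \in J} (f_\zeta(y) - f_\zeta(y-1)) = e^\zeta (f_\zeta(m) - f_\zeta(0))$.
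\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{Mean}]
The claim is trivial for $m \le 3$. Let $m \ge 4$, $f := f_{\theta_{m,0}}$ and $c := \lfloor m/2 \rfloor + 1$. We show that $f(j) \le f(c-j)$ for $1 \le j < c/2$. Then $\sum_{j=1}^m (j - c/2) f(j) \ge 0$, and this suffices because $c/2 \ge (m+1)/4$.

Let $J := \{j+1,\ldots,c-j\}$. For a sequence $g_i$, let $\Delta(g_i)$ be its average over $\{1,\ldots,m\}$ minus its average over $J$. The inequality $f(j) \le f(c-j)$ means that $\Delta(\log r_i) \ge 0$.

Let $H(z) := \int_0^z \lceil t \rceil^{-1} dt$, a concave interpolation of the harmonic numbers. Condition \eqref{C2} implies that $\log r_i = \varphi(H(i-1))$ for a convex, increasing, piecewise linear function $\varphi$. Let $\ell$ be the secant of $\varphi$ at $H(j)$ and $H(c-j-1)$, or a supporting line if these points coincide. It has positive slope. The sequence $\log r_i - \ell(H(i-1))$ is non-positive on $J$ and non-negative elsewhere, so its $\Delta$ is non-negative. It remains to show that $\Delta(H(i-1)) \ge 0$.

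The average of $H(i-1)$ over $\{1,\ldots,m\}$ is $H(m) - 1$. By concavity, its average over $J$ is at most $H((c-1)/2)$. For $m = 4, 5$ the latter equals $1$, while $H(m) - 1 \ge 13/12$. For $m \ge 6$ we use $(c-1)/2 \le m/4$ and
\[
	H(m) - H(m/4) \ge \log \frac{m+1}{m/4 + 1} \ge \log 2.8 > 1 . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{OneGap}]
For $j \in \XX$ with $j > x$, let $f := f_{\theta_{j,x}}$ and $\rho := f(x)/f(x+1) = r_{x+1} e^{-\theta_{j,x}}$. Log-concavity gives $f(y) \le \rho f(y+1)$ for $y \le x$, and $f(j+i) \le \rho f(x+1+i)$ for $i \ge 0$. Thus $\pi(x,\theta_{j,x}) \le 2\rho$. If $\sup(\XX) = \infty$, finiteness of $Z$ forces $r_j \to \infty$, so $\theta_{j,x} \to \infty$ and $\rho \to 0$. Since $\pi(x,\theta_{x+1,x}) = 1$, the integer $k = k_\alpha(x)$ exists.

If $k > x+1$, then $[\theta_{x+1,x},\theta_{k-1,x}] \subset \CSt(x)$ by Theorem~\ref{Main}~(c), and $\Gamma$ is an interval by (F3). Moreover, $\CSt(x) \cap (\theta_{k,x},\infty)$ is empty or an interval with left endpoint $\theta_{k,x}$. If $k = \max(\XX)$, this follows from (F1). Otherwise it follows from \eqref{Peak} and the fact that $\{\eta \in I_{k+1,x} : \pi(x,\eta) \le \alpha\}$ is an interval containing $\theta_{k+1,x}$. Finally, if $\Gamma \ne \emptyset$, then $\pi(x,\theta_{k,x}+) < \alpha$ by Theorem~\ref{Main}~(a), so $\CSt(x) \cap (\theta_{k,x},\infty)$ is empty.
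\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Two}]
Up to a shift, the reflection of a binomial or odds ratio model is a model of the same type, so Corollary~\ref{OneGap} applies on both sides. In the Poisson model it applies on the right, and the left side will be seen to be monotone. Hence it suffices to prove the first assertion.

\medskip\noindent
\emph{Step 1: A sign criterion.} For $l, k \in \XX$ with $k - l \ge 2$, let
\[
	S(l,k) := \Ex_{\theta_{k,l}} X - \Ex_{\theta_{k,l}}(X \mid l < X < k) .
\]
This is the derivative of $-\log \Pr_\eta(l < X < k)$ at $\theta_{k,l} = \theta_{l,k}$. By (F1) and (F3), $\pi(x,\cdot)$ is decreasing on the right side if $S(x,k) \le 0$ for all $k > x+1$. Likewise it is increasing on the left side if $S(l,x) \ge 0$ for all $l < x-1$.

Fix $l$ and $k$, and put $c := (k+l)/2$, $d := (k-l)/2 \ge 1$, $\lambda := e^{\theta_{k,l}}$ and $f := f_{\theta_{k,l}}$. For positive $y \in d + \Z$ let $u(y) := f(c+y)$ and $v(y) := f(c-y)$, so that $u(d) = v(d)$. Define
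\[
	\Sigma_{\rm in} := \sum_{0 < y < d} y (u(y) - v(y)) , \qquad
	\Sigma_{\rm out} := \sum_{y \ge d} y (u(y) - v(y)) .
\]
These have the signs of the conditional means of $X - c$, given $\{l < X < k\}$ and given its complement. Hence $S(l,k) \le 0$ if $\Sigma_{\rm in} \ge 0 \ge \Sigma_{\rm out}$, and $S(l,k) \ge 0$ if $\Sigma_{\rm in} \le 0 \le \Sigma_{\rm out}$.

In the classical models,
\[
	r_{c + 1/2 + \tau} = \prod_i (A_i + \tau) \Big/ \prod_i (B_i - \tau) ,
\]
where $\tau \in d + 1/2 + \Z$. For odds ratios, $A_1 \le A_2$ are the numbers $c + 1/2$ and $n_2 - s + c + 1/2$ in increasing order, and $B_1 \le B_2$ are $n_1 - c + 1/2$ and $s - c + 1/2$ in increasing order. In the binomial model there are only $A_1 = c + 1/2$ and $B_1 = n - c + 1/2$. In the Poisson model there is only $A_1 = c+1/2$, and we read $B_1$ as $\infty$ in inequalities. Note that $u(y) > 0$ precisely for $y < B_1$, and $v(y) > 0$ precisely for $y < A_1$. Let
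\[
	Q_A(z) := \prod_i (A_i^2 - z) , \quad Q_B(z) := \prod_i (B_i^2 - z) , \quad
	G := \lambda^2 Q_B/Q_A .
\]
For $y < \min(A_1,B_1)$ we have $u(y)/v(y) = \prod_{|\tau| < y} (\lambda/r_{c+1/2+\tau})$. Pairing $\tau$ with $-\tau$ gives
\begin{equation}
\label{Average}
	\frac{1}{y} \log \frac{u(y)}{v(y)} = \frac{1}{2y} \sum_{|\tau| < y} \log G(\tau^2) .
\end{equation}
The right-hand side is an average of $2y$ terms, and it vanishes for $y = d$. If $G$ is monotone, this average is monotone in $y$. We conclude:
\begin{description}
\item[(i)] If $B_1 \le A_1$ and $G$ is non-increasing on $[0,B_1^2)$, then $S(l,k) \le 0$.
\item[(ii)] If $A_1 \le B_1$ and $G$ is non-decreasing on $[0,A_1^2)$, then $S(l,k) \ge 0$.
\end{description}
In the Poisson model (ii) always applies. In the binomial model (i) applies if $c \ge n/2$, and (ii) if $c \le n/2$. So the right side is monotone for $x \ge n/2$, and the left side for $x \le n/2$.

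\medskip\noindent
\emph{Step 2: Odds ratios.} The reflection $y \mapsto n_1 - y$ interchanges $A_2 - A_1 = |n_2 - s|$ and $B_2 - B_1 = |n_1 - s|$. So we may assume that $A_2 - A_1 \le B_2 - B_1$. Let
\[
	D(z) := (\log G)'(z) = \sum_{i=1}^2 \frac{1}{A_i^2 - z} - \sum_{i=1}^2 \frac{1}{B_i^2 - z} .
\]
If $A_1 \le B_1$, then $A_2 \le B_2$, so $D \ge 0$ and (ii) applies.

As a function of the real variable $c \in (\min(\XX) - 1/2, \max(\XX) + 1/2)$, the value $D(0)$ decreases strictly from $\infty$ to $-\infty$. Let $c_*$ be its zero. We claim that
\begin{equation}
\label{Signs}
	S(l,k) \le 0 \ \ \text{if} \ c > c_* , \qquad
	S(l,k) \ge 0 \ \ \text{if} \ k + 1 \le c_* .
\end{equation}
This implies the theorem: the right side is monotone if $x + 1 > c_*$, and the left side is monotone if $x + 1 \le c_*$.

If $c > c_*$, then $D(0) < 0$, and hence $B_1 < A_1$. At a zero $z \in [0,B_1^2)$ of $D$, the two pairs of fractions in $D(z)$ would have equal sums, with $1/(B_1^2 - z)$ larger than both members of the first pair. The second pair would then have the larger sum of squares, so $D'(z) < 0$. This is impossible at a first zero. Thus $D < 0$ on $[0,B_1^2)$, and (i) gives the first claim in \eqref{Signs}.

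\medskip\noindent
\emph{Step 3: The solutions of $G = 1$ in the remaining case.} From now on let $k + 1 \le c_*$ and $B_1 < A_1$. With $t := d + 1 \ge 2$ we have $c + t \le c_*$. Therefore $B_1 > t$ and
\begin{equation}
\label{Shift}
	\sum_{i=1}^2 (A_i + t)^{-2} \ge \sum_{i=1}^2 (B_i - t)^{-2} .
\end{equation}
In particular $2(B_1 - t)^2 > (B_1 + t)^2$, whence $B_1 > 5t \ge 10$.

Let $z_* := 2 B_1 t - t^2 \in (d^2, B_1^2)$. For $0 \le z \le z_*$ we have $B_i^2 - z \ge (B_i - t)^2$, so $D(z) > 0$ by \eqref{Shift}. Now \eqref{Average} shows that $\Sigma_{\rm in} \le 0$, and that $G(z_0) = 1$ for some $z_0 \in [0,d^2)$. Since $G(z_*) > 1$ and $G(B_1^2) = 0$, there is also a point $z_1 \in (z_*,B_1^2)$ with $G(z_1) = 1$. The polynomial $\lambda^2 Q_B - Q_A$ has degree at most two and is positive at $z_*$, so
\begin{equation}
\label{Quadratic}
	\lambda^2 Q_B(z) - Q_A(z) = \kappa (z - z_0)(z_1 - z) \quad\text{with} \ \kappa > 0 .
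\end{equation}
Using $\sqrt{10 B_1} \le B_1$ and $B_1 > 5t$, we find that
\[
	z_* - \bigl( d + \sqrt{5B_1/2} \bigr)^2
	\ge B_1 (t - 3/2) - 2t^2 + 2t - 1
	\ge (t-2)(3t + 1/2) \ge 0 .
\]
Consequently,
\begin{equation}
\label{Xi}
	\Xi := \sqrt{z_1} - d \ge \sqrt{5 B_1/2} .
\end{equation}

\medskip\noindent
\emph{Step 4: Proof of $\Sigma_{\rm out} \ge 0$.} Let $L := u/v$ and $V(\tau) := \sum_{y > \tau} y v(y)$. Since $L(d) = 1$, summation by parts gives
\[
	\Sigma_{\rm out} = \sum_{d < \tau \le B_1} \bigl( L(\tau + 1/2) - L(\tau - 1/2) \bigr) V(\tau) .
\]
All terms are well-defined, because $A_1 - B_1$ is a positive integer. We have
\[
	\frac{u(\tau+1/2)}{u(\tau-1/2)} = \lambda \prod_i \frac{B_i - \tau}{A_i + \tau} , \qquad
	\frac{v(\tau+1/2)}{v(\tau-1/2)} = \frac{1}{\lambda} \prod_i \frac{A_i - \tau}{B_i + \tau} .
\]
By \eqref{Quadratic}, the summand for $\tau$ therefore equals
\[
	\frac{\kappa (\tau^2 - z_0)(z_1 - \tau^2)}{\lambda \prod_i (A_i + \tau)(B_i + \tau)}
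	\cdot \frac{u(\tau - 1/2) \, V(\tau)}{v(\tau + 1/2)} .
\]

We compare these summands with symmetric binomial weights. Let $N$ be the odd member of $\{2B_1 - 1, 2B_1\}$, and let $\beta(\xi) := \binom{N}{N/2 + \xi}$ for $\xi \in \{1/2, 3/2, \ldots, N/2\}$. Writing $\tau = d + \xi$, we obtain
\[
	\Sigma_{\rm out} = \sum_\xi \xi^4 (\Xi^2 - \xi^2) \beta(\xi) \, \omega(\xi) ,
\]
where $\omega(\xi) := 0$ for $\tau > B_1$, and otherwise
\[
	\omega(\xi) := \frac{\kappa/\lambda}{\prod_i (A_i + \tau)(B_i + \tau)}
	\cdot \frac{\tau^2 - z_0}{\xi^2}
	\cdot \frac{\Xi + \xi + 2d}{\xi (\Xi + \xi)}
	\cdot \frac{V(\tau)}{\xi \, v(\tau + 1/2)}
	\cdot \frac{u(\tau - 1/2)}{\beta(\xi)} .
\]
All five factors are positive and non-increasing in $\xi$. For the first three this is clear, since $z_0 < d^2$. The fourth equals
\[
	\sum_{j \ge 0} \frac{\tau + 1/2 + j}{\xi} \cdot \frac{v(\tau + 1/2 + j)}{v(\tau + 1/2)} ,
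\]
and each term is non-increasing by log-concavity.

For the fifth factor, note that $D(0) > 0$ implies $1/A_1 + 1/A_2 \ge 1/B_1$. For $z \ge 0$, the map $p \mapsto p/(1 + zp)$ is increasing and subadditive on $[0,\infty)$. Hence $\sum_i 1/(A_i + z) \ge 1/(B_1 + z)$. For $j := \xi + 1/2$ with $k + j \in \XX$, it follows that
\[
	\log \frac{r_{k+j}}{r_k}
	\ge \int_{d - 1/2}^{d - 1/2 + j} \frac{2 B_1 \, dz}{B_1^2 - z^2}
	\ge \int_0^j \frac{2 B_1 \, dz}{B_1^2 - z^2}
	= \log \frac{B_1 + j}{B_1 - j} .
\]
Since $\lambda$ is the geometric mean of $r_{l+1},\ldots,r_k$, it is at most $r_k$. Thus
\[
	\frac{u(\tau + 1/2)}{u(\tau - 1/2)} = \frac{\lambda}{r_{k+j}}
	\le \frac{B_1 - j}{B_1 + j}
	\le \frac{(N+1)/2 - j}{(N+1)/2 + j}
	= \frac{\beta(\xi+1)}{\beta(\xi)} ,
\]
as required.

So $\omega$ is non-negative and non-increasing, and there is a number $\omega_* \ge 0$ with $(\Xi^2 - \xi^2)(\omega(\xi) - \omega_*) \ge 0$ for all $\xi$. This gives
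\[
	\Sigma_{\rm out} \ge \omega_* \sum_\xi \xi^4 (\Xi^2 - \xi^2) \beta(\xi) .
\]
A sum of $N$ independent uniform signs has fourth moment $3N^2 - 2N$ and sixth moment $15N^3 - 30N^2 + 16N \le 5N(3N^2 - 2N)$. Therefore $\sum_\xi \xi^6 \beta(\xi) \le (5N/4) \sum_\xi \xi^4 \beta(\xi)$. By \eqref{Xi}, $5N/4 \le 5B_1/2 \le \Xi^2$. Hence $\Sigma_{\rm out} \ge 0 \ge \Sigma_{\rm in}$, which proves the second claim in \eqref{Signs}.
\end{proof}

\end{document}
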